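\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\bE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ps}[1]{\langle #1\rangle}

\title{Primal-Dual Coordinate Descent with Non-Separable Functions\\ and Step Sizes Independent of the Row Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper enlarges the range of step sizes for which the coordinate descent V\~u-Condat algorithm of Fercoq and Bianchi converges almost surely. Their condition gives the weight $2m_j-1$ to a row of the linear operator with $m_j$ nonzero blocks. We replace this weight by $5$, with no separability assumption on any of the three functions, provided that each dual block is attached to at least three primal blocks. This can be arranged by treating at most two zero blocks per row as nonzero. If the function composed with the operator is separable, the weight becomes $2-1/m_j$ for every sparsity pattern. With $n$ primal blocks, the admissible dual steps thus grow by a factor of up to $n$.

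We also cover non-uniform sampling and prove an ergodic $O(1/k)$ rate. Counterexamples show that the condition for separable rows is asymptotically sharp. They also disprove the conjecture that the coordinate-wise Lipschitz constants can be halved in the step size condition.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $\cX=\cX_1\times\dots\times\cX_n$ and $\cY=\cY_1\times\dots\times\cY_p$ be products of Euclidean spaces, and let $M:\cX\to\cY$ be linear, with blocks $M_{j,i}$. We are interested in the problem
\begin{equation}\label{eq:pb}
\inf_{x\in\cX}\ f(x)+g(x)+h(Mx),
\end{equation}
where $f,g,h$ are closed, proper and convex and $f$ is differentiable. Primal-dual methods, such as that of V\~u~\cite{Vu} and Condat~\cite{Condat}, look for a saddle point of $f(x)+g(x)+\ps{y,Mx}-h^\star(y)$. Their coordinate descent (CD) versions modify only a few blocks at each iteration.

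The analyses of CD methods based on Fej\'er monotonicity~\cite{CP,LFP} need a global smoothness bound on $f$. Fercoq and Bianchi~\cite{FB} showed that the coordinate-wise Lipschitz constants $\beta_i$ of $\nabla f$ suffice, even if none of $f,g,h$ is separable. Their algorithm draws a primal block uniformly, and updates it together with the dual blocks attached to it. By \cite[Theorem~1]{FB}, it converges almost surely if the primal and dual steps $\tau_i,\sigma_j$ satisfy
\begin{equation}\label{eq:old}
\tau_i\Big(\beta_i+\rho\Big(\sum_{j}(2m_j-1)\,\sigma_jM_{j,i}^\star M_{j,i}\Big)\Big)<1\qquad\text{for all }i.
\end{equation}
Here $\rho$ is the spectral radius and $m_j$ is the number of nonzero blocks in row $j$. In their conclusion, they conjecture that uniform sampling is unnecessary and that $\beta_i$ can be replaced by $\beta_i/2$.

For dense rows, the weights in \eqref{eq:old} are of order $n$. Alacaoglu, Fercoq and Cevher~\cite{AFC} identify this as the main limitation of the method. Other algorithms avoid this factor. Those of \cite{CERS,GXZ,LM} update all the dual variables at each iteration, while PURE-CD \cite{AFC,ACW} keeps sparse updates and allows non-uniform sampling. All these results require $g$ to be separable. To our knowledge, no result combines non-separable $g$ and $h$, sparse updates, coordinate-wise Lipschitz constants and weights that are bounded independently of $m_j$. We show that the algorithm of \cite{FB} has all these properties.

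\subsection{Contribution}

\begin{itemize}
\item Our main result, Theorem~\ref{the:main}, replaces $2m_j-1$ in \eqref{eq:old} by $5$ for arbitrary $f,g,h$ when all $m_j\ge3$. Shorter rows can be padded. If $h$ is separable, the weight is $2-1/m_j$ for all $m_j\ge1$. If $g$ is separable too, the right-hand side grows from $1$ to at least $4/3$.
\item The theorem holds for all positive sampling probabilities, with a suitable relaxation of the primal update. For separable $h$, a change of the extrapolation parameter gives a strictly larger step size range than the one proved for PURE-CD, without separability of $g$.
\item Theorem~\ref{the:sharp} shows that both conditions for separable $h$ are asymptotically sharp, the second one in the mean square sense. The $\beta_i/2$ conjecture is false for every $n\ge2$.
\end{itemize}

The proof starts from the Lyapunov function of \cite{FB}, which is no longer bounded below for our step sizes. We add a term that measures the suboptimality of a dual point in the dual proximal subproblem. This is a regularized gap function in the sense of Fukushima~\cite{Fuk}. For non-separable $h$, we evaluate it at a moving average of past proximal points, a device borrowed from Zames-Falb multipliers \cite{ZF,LRP}. The further gain for separable $g$ uses function values as Banert, Upadhyaya and Giselsson~\cite{BUG} do in the deterministic case, where the constant $4/3$ was found earlier \cite{HMXY,LY}.

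\subsection{Organization of the paper}

Section~\ref{sec:algo} states the algorithm and the two theorems, and compares them with earlier results. The theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:sharp}. Section~\ref{sec:rate} gives the convergence rate.

\section{Coordinate Descent Primal-Dual Algorithm}\label{sec:algo}

\subsection{Notation}

We write $x^{(i)}$ and $y^{(j)}$ for the blocks of $x\in\cX$ and $y\in\cY$, and $y^{(R)}=(y^{(j)})_{j\in R}$. A function is \emph{separable} if it is a sum of functions of one block each. The operator $D(\gamma)$ multiplies the $l$th block by $\gamma_l$, and
\[
\prox_{\gamma,\varphi}(v)=\arg\min_w\ \varphi(w)+\sum_l\frac{\|w^{(l)}-v^{(l)}\|^2}{2\gamma_l}.
\]
The set of saddle points is
\[
\cS=\{(x,y):\ -\nabla f(x)-M^\star y\in\partial g(x),\ \ Mx\in\partial h^\star(y)\}.
\]

For each $j$, fix a nonempty set $I(j)\subset\{1,\dots,n\}$ that contains every $i$ with $M_{j,i}\ne0$. Put $m_j=\mathrm{card}\,I(j)$ and $J(i)=\{j:i\in I(j)\}$. Let $(i_k)_{k\ge1}$ be independent indices with $\mathbb P(i_k=i)=q_i>0$. Fix $\lambda\in(0,\min_iq_i]$ and define
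\[
\theta_i=\frac{\lambda}{q_i},\qquad \pi_j=\frac{\lambda}{\sum_{i\in I(j)}q_i}.
\]
These numbers satisfy
\begin{equation}\label{eq:weights}
\frac1{\pi_j}=\sum_{i\in I(j)}\frac1{\theta_i},\qquad \lambda\le\pi_j\le\theta_i\le1\quad\text{for }i\in I(j).
\end{equation}
In particular, $\pi_j\le1/m_j$.

\subsection{Main algorithm}

Algorithm~\ref{algo} depends on positive step sizes $\tau_i,\sigma_j$ and on extrapolation parameters $\omega_j$. Only the blocks of $\bar x_{k+1}$ and $\bar y_{k+1}$ on which the update depends have to be evaluated.

\begin{algorithm}[ht]
\caption{Primal-dual coordinate descent}\label{algo}
\textbf{Initialization}: Fix $z_0=(x_0,y_0)\in\cX\times\cY$.\\
\textbf{Iteration $k$}: Given $z_k=(x_k,y_k)$, let $\bar z_{k+1}=(\bar x_{k+1},\bar y_{k+1})$, where
\begin{align*}
\bar y_{k+1}&=\prox_{\sigma,h^\star}\big(y_k+D(\sigma)Mx_k\big),\\
\bar x_{k+1}&=\prox_{\tau,g}\Big(x_k-D(\tau)\big[\nabla f(x_k)+M^\star\big(\bar y_{k+1}+D(\omega)(\bar y_{k+1}-y_k)\big)\big]\Big).
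\end{align*}
For $i=i_{k+1}$ and all $j\in J(i)$, set
\[
x_{k+1}^{(i)}=x_k^{(i)}+\theta_i\big(\bar x_{k+1}^{(i)}-x_k^{(i)}\big),\qquad
y_{k+1}^{(j)}=y_k^{(j)}+\pi_j\big(\bar y_{k+1}^{(j)}-y_k^{(j)}\big).
\]
Leave the other blocks unchanged.
\end{algorithm}

We call \emph{standard setting} the choice $q_i=\lambda=1/n$ and $\omega_j=1$, for which $\theta_i=1$ and $\pi_j=1/m_j$. With $I(j)=\{i:M_{j,i}\neq0\}$, this is exactly \cite[Algorithm~1]{FB}.

\begin{assum}\label{hyp}
\leavevmode
\begin{enumerate}[a)]
\item The functions $f,g,h$ are closed, proper and convex, $f$ is differentiable on $\cX$, and $\cS\ne\emptyset$. For some $\beta_i\geq0$, we have $f(x+v)\le f(x)+\ps{\nabla f(x),v}+\frac{\beta_i}2\|v\|^2$ for all $x$ and all $v$ supported on block $i$.
\item There is a partition of $\{1,\dots,p\}$ into possibly empty sets $A,B,C$ such that
\[
h(y)=h_A(y^{(A)})+\sum_{j\in B}h_j(y^{(j)})+h_C(y^{(C)})
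\]
and the requirements in the following table hold. The table also defines the weights $c_j$.
\begin{center}
\begin{tabular}{|c|l|c|}
\hline
Rows & Requirements & $c_j$\\ \hline
$j\in A$ & $\omega_j=1$ and $\pi_j\le1/3$ & $5$\\
$j\in B$ & $\omega_j>\pi_j/2$ and $y_0^{(j)}\in\dom h_j^\star$ & $1+\omega_j-\pi_j$\\
$j\in C$ & $\omega_j=1$ & $2/\pi_j-1$\\ \hline
\end{tabular}
\end{center}
\item Either $\kappa=1$, or the following all hold: $g$ is separable, $x_0\in\dom g$, $B=\{1,\dots,p\}$ and $1<\kappa<\min_j(1+\omega_j-\pi_j/2)$.
\item For all $i$,
\begin{equation}\label{eq:step}
\tau_i\Big(\beta_i+\rho\Big(\sum_{j\in J(i)}c_j\sigma_jM_{j,i}^\star M_{j,i}\Big)\Big)<\Lambda_i:=\frac2{\theta_i}-\frac1\kappa .
\end{equation}
\end{enumerate}
\end{assum}

Part b) imposes no structure on $h$, since all the rows may be placed in $A$, or all in $C$. Neither the partition nor $\kappa$ is used by the algorithm.

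\begin{theorem}\label{the:main}
Under Assumption~\ref{hyp}, the iterates of Algorithm~\ref{algo} satisfy $\sup_k\bE\|z_k\|^2<\infty$, and $z_k$ converges almost surely to a random point of $\cS$.
\end{theorem}

\subsection{Special Cases}

\subsubsection{The standard setting}

Placing all the rows in $C$ gives back \eqref{eq:old}. Placing them all in $A$, or all in $B$, gives the following.

\begin{corollary}\label{cor}
In the standard setting and under Assumption~\ref{hyp}a), the conclusions of Theorem~\ref{the:main} hold in each of the following cases.
\begin{enumerate}[(i)]
\item All $m_j\ge3$, and $\tau_i\big(\beta_i+5\rho\big(\sum_j\sigma_jM_{j,i}^\star M_{j,i}\big)\big)<1$ for all $i$.
\item The function $h$ is separable, $y_0\in\dom h^\star$, and $\tau_i\big(\beta_i+\rho\big(\sum_j(2-\frac1{m_j})\sigma_jM_{j,i}^\star M_{j,i}\big)\big)<1$ for all $i$.
\item Both $g$ and $h$ are separable, $z_0\in\dom g\times\dom h^\star$, and the inequalities in (ii) hold with right-hand side $\frac{6m-2}{4m-1}\in[\frac43,\frac32)$, where $m=\min_jm_j$.
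\end{enumerate}
\end{corollary}

For (iii), take $\kappa$ close to $2-\frac1{2m}$. If $n\ge3$, case (i) applies to every problem after adding at most two indices to each $I(j)$. If $n\le2$, the weights in \eqref{eq:old} are already at most $3$.

In case (ii), each $\sigma_j$ may be exactly $m_j$ times as large as in \eqref{eq:old}. For the support vector machine problem of \cite{FB}, where $M$ is a single dense row, the gain is the number $n$ of observations. Rows with the same set $I(j)$ can be merged into one block after rescaling. Hence, when all the blocks of $M$ are nonzero, (ii) and (iii) need no separability of $h$.

\subsubsection{Non-uniform sampling and comparison with PURE-CD}

Take $\lambda=\min_iq_i$. PURE-CD does not relax its updates, so its primal and dual steps correspond to our $\theta_i\tau_i$ and $\pi_j\sigma_j$. In these units, the condition of \cite[Theorem~1]{AFC}, which assumes $g$ separable, is \eqref{eq:step} with $c_j=\kappa=1$.

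If $h$ is separable, any choice $\omega_j\in(\pi_j/2,\pi_j)$ gives $c_j<1$ in Theorem~\ref{the:main}, for arbitrary $g$. The gain in $c_j$ is small for long rows, where the main gain is the freedom in $g$. If $g$ is separable as well, we may also take $\kappa>1$. On the other hand, for separable $g$ and general $h$, the weight $1$ of PURE-CD is better than our weight $5$.

\subsubsection{The case $n=p=1$ and $f=0$}

With $\lambda=1$, Algorithm~\ref{algo} is the Chambolle-Pock method. Letting $\kappa$ approach $\omega+\frac12$ gives the conditions $\omega>\frac12$ and $\tau\sigma\|M\|^2<4/(1+2\omega)$ of \cite{BUG}.

\subsection{Failure Beyond the Assumptions}

In this subsection the blocks are scalar and $\tau_i=\sigma_j=1$. Given $\beta\ge0$, $\nu>0$ and an integer $m\geq1$, we say that a problem is \emph{of type} $(\beta,\nu,m)$ if Assumption~\ref{hyp}a) holds with all $\beta_i=\beta$, the function $h$ is the indicator of $\{0\}$, each column of $M$ has squared norm $\nu$, and each row has $m$ nonzero entries.

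\begin{theorem}\label{the:sharp}
Let $q_i=\lambda=1/n$, $I(j)=\{i:M_{j,i}\ne0\}$, $\omega_j=\omega>\frac1{2m}$ and $c=1+\omega-\frac1m$.
\begin{enumerate}[(i)]
\item Suppose that $m=n$ and $\beta+c\nu\ge1+\frac1n$. There is a problem of type $(\beta,\nu,m)$ with a unique saddle point, and a point $z_0\in\dom g\times\dom h^\star$, such that no sequence of indices makes $z_k$ converge to the saddle point.
\item Suppose that $\beta+c\nu>2-1/\bar\kappa$, where $\bar\kappa=1+\omega-\frac1{2m}$. For every large enough multiple $n$ of $m$, there is a problem of type $(\beta,\nu,m)$ with $g=0$, and a point $z_0$, such that $\bE\|z_k\|^2$ grows geometrically.
\end{enumerate}
\end{theorem}

For these problems, the left-hand side of \eqref{eq:step} is $\beta+c\nu$. Part (i) thus matches Theorem~\ref{the:main} up to the term $1/n$. Part (ii) shows that the bound for separable $g$ is the best dimension-free bound that ensures bounded second moments, for every $m$ and $\omega$.

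Now take $n\ge2$, $\omega=1$, $\beta=3/2$ and $\nu<1/(8n)$ in (i). Then $\beta/2+(2n-1)\nu<1$, and the algorithm fails. Hence $\beta_i$ cannot be replaced by $\beta_i/2$ in \eqref{eq:old}.

The next two examples concern two other variants of the algorithm, for which the moment bound of Theorem~\ref{the:main} fails.

\begin{example}[Non-uniform sampling without relaxation]
Let $n$ be a multiple of $4$, let $h=0$ and $y_0=0$, and let $g$ be the indicator of the line $\mathbb R\one$, where $\one=(1,\dots,1)$. Let $X_-$ be the mean of the first $n/4$ coordinates of $x$ and $X_+$ the mean of the others. Take $f(x)=\frac\beta2\big(\frac{3n}4X_+-\frac n4X_-\big)^2$, so that $\beta_i=\beta$. Every coordinate of $\bar x$ equals
\[
t=\big(\tfrac14+\tfrac{n\beta}8\big)X_-+\big(\tfrac34-\tfrac{3n\beta}8\big)X_+ .
\]
Give the coordinates of the two groups the probabilities $q_-=4q_+$ and $q_+$, but replace $\theta_i$ by $1$. The expected next value of $X_\pm$ is $X_\pm+q_\pm(t-X_\pm)$. This linear map of $\mathbb R^2$ has trace $2+q_+(n\beta-26)/8$. If $n\beta>26$, it has an eigenvalue outside the unit disc, so $\bE x_k$ is unbounded for some $x_0$. This happens for arbitrarily small values of $\tau_i\beta_i$.
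\end{example}

\begin{example}[Fully duplicated dual variables]
Let $n\ge2$, $s=\ps{\one,x}$, $Mx=\sqrt\nu s$ and $f=0$, and let $g$ and $h$ be the indicators of $\{s=0\}$ and $\{0\}$. With its smallest dual sampling, \cite[Algorithm~2]{FB} keeps $n$ copies $y(i)$ of the multiplier, with mean $\mu$. Put $\eta_i=\sqrt\nu(y(i)-\mu)$ and $S=\sum_i\eta_i^2$. When $i$ is drawn, that algorithm adds $\eta_i-s/n$ to $x^{(i)}$ and replaces $y(i)$ by $\mu+\sqrt\nu s$. The expected next values of $s^2$ and $S$ are therefore
\[
(1-\tfrac1n)^2s^2+\tfrac1nS\qquad\text{and}\qquad(1-\tfrac1n-\tfrac1{n^2})S+(1-\tfrac1n)\nu^2s^2 .
\]
If $\nu\ge3/\sqrt n$, the expected increase of $S+2s^2$ is at least $(S+s^2)/(2n)$, so second moments grow geometrically when $s\neq0$ initially. Theorem~\ref{the:main} thus has no analogue with bounded weights for this variant.
\end{example}

\section{Proof of Theorem~\ref{the:main}}\label{sec:proof}

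\subsection{Preliminary Lemmas}

Use $D(\tau)^{-1/2}x$ and $D(\sigma)^{-1/2}y$ as new variables. This replaces $M_{j,i}$ by $\sqrt{\tau_i\sigma_j}M_{j,i}$ and $\beta_i$ by $\tau_i\beta_i$, and makes all the step sizes equal to $1$. Condition \eqref{eq:step} becomes
\begin{equation}\label{eq:step1}
\beta_i+\rho_i<\Lambda_i,\qquad \rho_i:=\rho\Big(\sum_jc_jM_{j,i}^\star M_{j,i}\Big).
\end{equation}
Next, fix $z_*=(x_*,y_*)\in\cS$ and define
\begin{align*}
F(x)&=f(x_*+x)-f(x_*)-\ps{\nabla f(x_*),x},\\
G(x)&=g(x_*+x)-g(x_*)+\ps{\nabla f(x_*)+M^\star y_*,x},\\
H(y)&=h^\star(y_*+y)-h^\star(y_*)-\ps{Mx_*,y}.
\end{align*}
The sequence $z_k-z_*$ is generated by Algorithm~\ref{algo} with $(F,G,H)$ in place of $(f,g,h^\star)$. We rename it $z_k$.

We call \emph{groups} the sets $A$, $C$ and $\{j\}$ for $j\in B$. The function $H$ splits as a sum of functions $H_R$ over the groups $R$. Since $z_*\in\cS$, the functions $F$, $G$ and $H_R$ are nonnegative and vanish at $0$.

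When studying a single iteration, we drop its index and use subscripts for blocks. We write $(x,y)=z_k$, $(\bar x,\bar y)=\bar z_{k+1}$, and
\[
d=\bar x-x,\quad e=\bar y-y,\quad r=Mx,\quad u=Md,\quad \delta_j=\sum_{i\in I(j)}\theta_i\|M_{j,i}d_i\|^2 .
\]
By \eqref{eq:weights} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:cs}
\pi_j\|u_j\|^2\le\delta_j,\qquad \pi_j\|r_j\|^2\le\sum_{i\in I(j)}\theta_i\|M_{j,i}x_i\|^2 .
\end{equation}
The two proximal steps give the subgradients
\begin{equation}\label{eq:sub}
a:=-d-\nabla F(x)-M^\star\big(y+D(1+\omega)e\big)\in\partial G(\bar x),\qquad b:=r-e\in\partial H(\bar y).
\end{equation}
By convexity,
\begin{equation}\label{eq:Gamma}
\Gamma:=\ps{\nabla F(x),x}+\ps{a,\bar x}+\ps{b,\bar y}\ \ge\ F(x)+G(\bar x)+H(\bar y)\ \ge\ 0 .
\end{equation}

Let $\bE_k$ be the expectation conditional on $i_1,\dots,i_k$. If $X_k$ is determined by $i_1,\dots,i_k$, we put $\Delta X=X_{k+1}-X_k$ and $\cD X=\lambda^{-1}\bE_k\Delta X$. Each such $X_k$ takes finitely many values, so no question of integrability arises.

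\begin{lemma}\label{lem:mom}
We have $\cD x=d$, $\cD y=e$, $\cD r=u$, and
\begin{align*}
\bE_k\|\Delta x_i\|^2&=\lambda\theta_i\|d_i\|^2,&\bE_k\|\Delta y_j\|^2&=\lambda\pi_j\|e_j\|^2,\\
\bE_k\|\Delta r_j\|^2&=\lambda\delta_j,&\bE_k\ps{\Delta r_j,\Delta y_j}&=\lambda\pi_j\ps{u_j,e_j}.
\end{align*}
The values $H_j(y_j)$ for $j\in B$, and $G(x)$ if $\kappa>1$, stay finite and satisfy
\begin{equation}\label{eq:sep}
\cD H_j(y_j)\le H_j(\bar y_j)-H_j(y_j)\le\ps{b_j,e_j},\qquad \cD G(x)\le G(\bar x)-G(x)\le\ps{a,d}.
\end{equation}
\end{lemma}

\begin{proof}
With probability $\lambda/\theta_i$, the index $i$ is drawn. Then $\Delta x_i=\theta_id_i$, and $\Delta r_j=\theta_iM_{j,i}d_i$ and $\Delta y_j=\pi_je_j$ for $j\in J(i)$. All the other increments vanish. In particular, block $j$ is updated with probability $\lambda/\pi_j$. This gives the identities.

An updated block is a convex combination of its old value and its proximal value. Applying convexity block by block gives finiteness and the first inequality of each chain in \eqref{eq:sep}. The second follows from \eqref{eq:sub}.
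\end{proof}

Define
\[
V(x,y)=\tfrac12\|x\|^2+\kappa\ps{Mx,y}+\tfrac12\|y\|^2,\qquad W^0=V(x,y)+\kappa F(x)+(\kappa-1)G(x),
\]
where the last term is omitted if $\kappa=1$. In the standard setting with $\kappa=1$, the next lemma is the basic estimate of \cite{FB}.

\begin{lemma}\label{lem:base}
We have $\cD W^0+\Gamma\le-\frac\kappa2\sum_i\theta_i(\Lambda_i-\beta_i)\|d_i\|^2+\sum_jT_j$, where
\[
T_j=(\kappa-\omega_j)\ps{r_j,e_j}-\kappa(1+\omega_j-\pi_j)\ps{u_j,e_j}-(1-\tfrac{\pi_j}2)\|e_j\|^2 .
\]
\end{lemma}

\begin{proof}
Only one primal block moves, so $\cD F(x)\le\ps{\nabla F(x),d}+\frac12\sum_i\theta_i\beta_i\|d_i\|^2$. With Lemma~\ref{lem:mom}, this yields
\begin{align*}
\cD W^0+\Gamma\le{}&\ps{\nabla F(x)+a,\,x+\kappa d}+\ps{b,\bar y}+\ps{x,d}+\kappa\ps{u,y}+\kappa\ps{r,e}+\ps{y,e}\\
&+\tfrac12\sum_i\theta_i(1+\kappa\beta_i)\|d_i\|^2+\sum_j\pi_j\big(\kappa\ps{u_j,e_j}+\tfrac12\|e_j\|^2\big).
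\end{align*}
By \eqref{eq:sub}, the first two terms on the right add up to
\[
-\ps{d,x+\kappa d}-\ps{y+D(1+\omega)e,\,r+\kappa u}+\ps{r-e,y+e}.
\]
The terms in $\ps{x,d}$ and all the terms containing $y$ cancel. The coefficient of $\|d_i\|^2$ is $-\kappa+\frac{\theta_i}2(1+\kappa\beta_i)=-\frac\kappa2\theta_i(\Lambda_i-\beta_i)$, and what remains is $\sum_jT_j$.
\end{proof}

The factor $m_j$ in \eqref{eq:old} comes from bounding $\ps{u_j,e_j}$ through \eqref{eq:cs}. The following quantity lets us cancel this cross term instead. For a group $R$, define
\begin{equation}\label{eq:P}
P_R=\ps{r_R,e_R}-\tfrac12\|e_R\|^2-H_R(\bar y_R).
\end{equation}

\begin{lemma}\label{lem:env}
We have $\cD P_R\le\sum_{j\in R}\big(\ps{u_j,e_j}+\frac12\delta_j-\ps{b_j,e_j}\big)$.
\end{lemma}

\begin{proof}
The Moreau envelope $\psi(v)=\min_wH_R(w)+\frac12\|w-v\|^2$ is convex and differentiable. At $v=y_R+r_R$, its value is $H_R(\bar y_R)+\frac12\|b_R\|^2$ and its gradient is $b_R$. Hence $P_R=\frac12\|r_R\|^2-\psi(y_R+r_R)$. By convexity of $\psi$ and Lemma~\ref{lem:mom},
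\[
\cD P_R\le\ps{r_R,u_R}+\tfrac12\sum_{j\in R}\delta_j-\ps{b_R,e_R+u_R}.
\]
It remains to use $r-b=e$.
\end{proof}

Put $\ell_j=\dfrac{c_j\pi_j}{2(2-\pi_j/\kappa)}$. For each group $R$, we shall construct a correction $\Phi_R$ such that
\begin{align}
\sum_{j\in R}T_j+\cD\Phi_R&\le\sum_{j\in R}\big(\tfrac\kappa2c_j\delta_j-Q_j\big),\label{eq:D}\\
\kappa\ps{r_R,y_R}+\tfrac12\|y_R\|^2+\Phi_R&\ge\sum_{j\in R}\big(Z_j-\ell_j\|r_j\|^2\big).\label{eq:L}
\end{align}
Here $Q_j$ is a fixed nonnegative quadratic form in $(u_j,e_j,\xi_j)$ which is positive definite on $\{u_j=0\}$. Likewise, $Z_j$ is a fixed nonnegative quadratic form in $(r_j,y_j,e_j,\xi_j)$ which is positive definite on $\{r_j=0\}$. The auxiliary variable $\xi_j$ is present only for $j\in A$.

For the group $C$, the choice $\Phi_C=0$ works, as in \cite{FB}. Indeed, for $j\in C$ we have $\kappa=\omega_j=1$ and $\ell_j=\frac12$, and \eqref{eq:cs} gives
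\[
T_j=(1-\tfrac{\pi_j}2)\big(\|u_j\|^2-\|u_j+e_j\|^2\big)\le\tfrac12c_j\delta_j-\tfrac12\|u_j+e_j\|^2 .
\]
So we take $Q_j=\frac12\|u_j+e_j\|^2$ and $Z_j=\frac12\|r_j+y_j\|^2$.

\subsection{Study of the Separable Rows}

\begin{lemma}\label{lem:B}
For $j\in B$, inequalities \eqref{eq:D} and \eqref{eq:L} hold with $R=\{j\}$ and
\[
\Phi_j=\kappa c_jP_j+(\kappa c_j-\kappa+\omega_j)H_j(y_j).
\]
\end{lemma}

\begin{proof}
We omit the index $j$. By Assumption~\ref{hyp}, $\varepsilon:=1+\omega-\frac\pi2-\kappa>0$. The coefficient of $H(y)$ in $\Phi$ is $\alpha+\alpha'$, where
\[
\alpha=\kappa(\omega-\tfrac\pi2)>0,\qquad \alpha'=\omega-\tfrac{\kappa\pi}2=\varepsilon+(\kappa-1)(1-\tfrac\pi2)>0 .
\]
Lemma~\ref{lem:env} and \eqref{eq:sep} therefore give
\[
\cD\Phi\le\kappa c\ps{u,e}+\tfrac\kappa2c\delta-(\kappa-\omega)\ps{r-e,e}.
\]
Adding $T$, we get $T+\cD\Phi\le\frac\kappa2c\delta-\varepsilon\|e\|^2$, which is \eqref{eq:D}.

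For the lower bound, substituting $b=r-e$ and $\bar y=y+e$ verifies the identity
\begin{align*}
\kappa\ps{r,y}+\tfrac12\|y\|^2+\Phi={}&\kappa\big[\ps{b,\bar y}-H(\bar y)\big]+\alpha\big[H(y)-H(\bar y)+\ps{b,e}\big]+\alpha'H(y)+\tfrac{\kappa\pi}2H(\bar y)\\
&+\tfrac12\|y+\kappa e\|^2+\tfrac{\kappa\varepsilon}2\|e\|^2+\tfrac{\kappa\pi}4\|b\|^2-\tfrac{\kappa\pi}4\|r\|^2 .
\end{align*}
The four terms on the first line of the right-hand side are nonnegative, since $b\in\partial H(\bar y)$ and $H\ge H(0)=0$. Moreover, $2c=2\kappa-\pi+2\varepsilon$ implies $\kappa\pi/4\le\ell$. Thus \eqref{eq:L} holds with $Z=\frac12\|y+\kappa e\|^2+\frac{\kappa\varepsilon}2\|e\|^2$.
\end{proof}

\subsection{Study of the Non-Separable Rows}

Suppose that $A\ne\emptyset$, so that $\kappa=1$. Inequality \eqref{eq:sep} is not available for $H_A$, because a partial update may leave its domain. We therefore introduce a sequence that is used only in the analysis:
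\[
\tilde y_0=0,\qquad \tilde y_{k+1}=(1-\lambda)\tilde y_k+\lambda\bar y_{k+1}^{(A)}.
\]
We write $\xi=y_A-\tilde y$, so that $\bar y_A-\tilde y=e_A+\xi$. By convexity, $H_A(\tilde y)$ stays finite and
\begin{equation}\label{eq:shadow}
\cD H_A(\tilde y)\le H_A(\bar y_A)-H_A(\tilde y)\le\ps{b_A,e_A+\xi}.
\end{equation}
The next value of $\xi_j$ is $(1-\lambda)\xi_j+(\Delta y_j-\lambda e_j)$, and the second term has conditional mean zero. Lemma~\ref{lem:mom} thus gives
\begin{equation}\label{eq:xi}
\begin{aligned}
\cD\|\xi_j\|^2&=-(2-\lambda)\|\xi_j\|^2+(\pi_j-\lambda)\|e_j\|^2,\\
\cD\ps{r_j,\xi_j}&=-\ps{r_j,\xi_j}+(1-\lambda)\ps{u_j,\xi_j}+(\pi_j-\lambda)\ps{u_j,e_j}.
\end{aligned}
\end{equation}
The first identity says that, on average over time, $\xi_j$ is at most of order $\sqrt{\pi_j}\|e_j\|$. This compensates for the factor $1/\sqrt{\pi_j}$ in the bound \eqref{eq:cs} on $u_j$.

\begin{lemma}\label{lem:A}
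Inequalities \eqref{eq:D} and \eqref{eq:L} hold with $R=A$ and
\[
\Phi_A=2\big(P_A+H_A(\tilde y)+\ps{r_A,\xi}\big)+\sum_{j\in A}\frac{\|\xi_j\|^2}{3\pi_j}.
\]
\end{lemma}

\begin{proof}
We omit the index $j$ inside the sums. Lemma~\ref{lem:env}, \eqref{eq:shadow} and \eqref{eq:xi} give
\[
\cD\big(P_A+H_A(\tilde y)+\ps{r_A,\xi}\big)\le\sum_{j\in A}\Big((1+\pi-\lambda)\ps{u,e}+\tfrac12\delta+\ps{(1-\lambda)u-e,\xi}\Big).
\]
On $A$ we have $T=-(2-\pi)\ps{u,e}-(1-\frac\pi2)\|e\|^2$. Using \eqref{eq:xi} again, we obtain
\[
\sum_{j\in A}T+\cD\Phi_A\le\sum_{j\in A}\Big(\delta+\tfrac{3\pi}2\|u\|^2-Q^\lambda\Big),
\]
where, for real $t$,
\[
Q^t=\tfrac{3\pi}2\|u\|^2-(3\pi-2t)\ps{u,e}-2\ps{(1-t)u-e,\xi}+\tfrac{2-t}{3\pi}\|\xi\|^2+\big(\tfrac23-\tfrac\pi2+\tfrac t{3\pi}\big)\|e\|^2 .
\]
By \eqref{eq:cs}, $\delta+\frac{3\pi}2\|u\|^2\le\frac52\delta$. To prove \eqref{eq:D}, it remains to check the properties of $Q^\lambda$.

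The form $Q^t$ is affine in $t$, so $Q^\lambda=(1-\frac\lambda\pi)Q^0+\frac\lambda\pi Q^\pi$, with $0<\lambda\le\pi$. Completing squares gives
\begin{align*}
Q^0&=\tfrac{3\pi}2\big\|u-e-\tfrac2{3\pi}\xi\big\|^2+2\big(\tfrac13-\pi\big)\|e\|^2,\\
Q^\pi&=\tfrac{3\pi}2\big\|u-\tfrac13e-\tfrac{2(1-\pi)}{3\pi}\xi\big\|^2+\tfrac{2+\pi}3\|e+\xi\|^2+\big(\tfrac13-\pi\big)\big(\|e\|^2+\|\xi\|^2\big).
\end{align*}
Both are nonnegative because $\pi\le1/3$. If $u=0$ and $Q^\lambda=0$, then $Q^\pi=0$, so $e+\xi=0$ and $e+\frac{2(1-\pi)}\pi\xi=0$. Since $\frac{2(1-\pi)}\pi\ge4$, this forces $e=\xi=0$. Hence \eqref{eq:D} holds with $Q_j=Q^\lambda$.

We turn to \eqref{eq:L}. The difference $H_A(\tilde y)-H_A(\bar y_A)$ is at least $-\ps{b_A,e_A+\xi}$ by \eqref{eq:shadow}. It is also at least $-\ps{b_A,\bar y_A}$, since $H_A(\tilde y)\ge H_A(0)$. Using each bound once, we see that the left-hand side of \eqref{eq:L} is at least
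\begin{align*}
&\sum_{j\in A}\Big(\ps{r,y}+\tfrac12\|y\|^2+2\ps{r,e+\xi}-\|e\|^2+\tfrac1{3\pi}\|\xi\|^2-\ps{r-e,y+2e+\xi}\Big)\\
&\qquad=\sum_{j\in A}\Big(\tfrac12\|y+e\|^2+\tfrac12\|e+\xi\|^2+\tfrac{2-3\pi}{6\pi}\big\|\xi+\tfrac{3\pi}{2-3\pi}r\big\|^2-\tfrac{3\pi}{2(2-3\pi)}\|r\|^2\Big).
\end{align*}
We take for $Z_j$ the sum of the first three terms. Finally, $\frac{3\pi}{2(2-3\pi)}\le\frac{5\pi}{2(2-\pi)}=\ell$ because $\pi\le1/3$.
\end{proof}

\subsection{General Case}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Let $W=W^0+\Phi_A+\sum_{j\in B}\Phi_j$, with $\Phi_A=0$ if $A$ is empty. We have $\sum_jc_j\delta_j\le\sum_i\theta_i\rho_i\|d_i\|^2$. Lemma~\ref{lem:base} and \eqref{eq:D} therefore give
\[
-\cD W-\Gamma\ge\frac\kappa2\sum_i\theta_i(\Lambda_i-\beta_i-\rho_i)\|d_i\|^2+\sum_jQ_j .
\]
For $i\in I(j)$, we have $2-\pi_j/\kappa\ge2-\theta_i/\kappa=\theta_i\Lambda_i$. By \eqref{eq:cs}, it follows that $\ell_j\|r_j\|^2\le\frac{c_j}2\sum_i\|M_{j,i}x_i\|^2/\Lambda_i$. Since $F,G\ge0$, summing \eqref{eq:L} over the groups gives
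\[
W\ge\frac12\sum_i\Big(1-\frac{\rho_i}{\Lambda_i}\Big)\|x_i\|^2+\sum_jZ_j .
\]
Substitute $u=Md$ and $r=Mx$. By \eqref{eq:step1} and the properties of $Q_j$ and $Z_j$, the two right-hand sides are positive definite quadratic forms in $(d,e,\xi)$ and in $(x,y,e,\xi)$, respectively. Hence there is a constant $\eta>0$ such that
\begin{equation}\label{eq:lyap}
\cD W\le-\Gamma-\eta\big(\|d\|^2+\|e\|^2+\|\xi\|^2\big),\qquad W\ge\eta\big(\|x\|^2+\|y\|^2\big).
\end{equation}
We draw two consequences from \eqref{eq:lyap}.

$\bullet$ The sequence $(W_k)$ is a nonnegative supermartingale, so it converges almost surely. Therefore $(z_k)$ is almost surely bounded, and $\bE\|z_k\|^2\le W_0/\eta$ for all $k$.

$\bullet$ Taking expectations and summing, we obtain
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\bE\Big[\Gamma_k+\eta\|\bar z_{k+1}-z_k\|^2+\eta\|y_k^{(A)}-\tilde y_k\|^2\Big]\le\frac{W_0}\lambda .
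\end{equation}
Let $X_k$ be any of $H_A(\tilde y_k)$, $H_j(y_k^{(j)})$ with $j\in B$, or $G(x_k)$ if $\kappa>1$. By \eqref{eq:Gamma}, \eqref{eq:sep} and \eqref{eq:shadow}, we have $\cD X\le\Gamma-X$. Thus $\sum_k\bE X_k\le X_0/\lambda+\sum_k\bE\Gamma_k<\infty$. Almost surely, all these $X_k$ tend to zero, and so do $d$, $e$, $\xi$, $F(x)$ and $H(\bar y)$.

Since $r$ is almost surely bounded, \eqref{eq:P} and the definitions of the $\Phi_R$ now show that $W_k-V(z_k)\to0$ almost surely. We undo the translation by $z_*$. We have proved that $\bar z_{k+1}-z_k\to0$ almost surely and that, for each $z_*\in\cS$, the sequence $V(z_k-z_*)$ converges almost surely.

The remaining argument follows \cite{CP,FB}, except that $V$ may be indefinite here. Take a countable dense subset of $\cS$. Fix an outcome, in an event of probability one, for which $(z_k)$ is bounded, $\bar z_{k+1}-z_k\to0$, and $V(z_k-z_*)$ converges for all $z_*$ in that subset. As $V$ is Lipschitz on bounded sets, $V(z_k-z_*)$ then converges for every $z_*\in\cS$.

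The map $z_k\mapsto\bar z_{k+1}$ is continuous and its set of fixed points is $\cS$. So all the cluster points of $(z_k)$ lie in $\cS$. Let $z'=(x',y')$ and $z''=(x'',y'')$ be two of them. The limit of $V(z_k-z')$ equals both $V(0)$ and $V(z''-z')$. By monotonicity of $\partial h^\star$, we have $\ps{M(x''-x'),y''-y'}\ge0$. Hence
\[
0=V(z''-z')\ge\tfrac12\|z''-z'\|^2 ,
\]
and $(z_k)$ converges to a point of $\cS$.
\end{proof}

\section{Proof of Theorem~\ref{the:sharp}}\label{sec:sharp}

In both parts, let $s=\ps{\one,x}$ and $f(x)=\frac\beta2s^2$. Since $h^\star=0$, we have $e=Mx$.

\begin{proof}[Proof of (i)]
Let $Mx=\sqrt\nu s$ and let $g$ be the indicator of $\mathbb R\one$. The only saddle point is $0$. Put $\gamma=\beta+(1+\omega)\nu-\frac1n$. The hypothesis reads $\gamma\ge1+\nu/n$. Every coordinate of $\bar x$ equals $-\gamma s-\sqrt\nu y$. If $i$ is drawn, then $x_i$ and $s$ increase by $d_i=-(x_i+\gamma s+\sqrt\nu y)$, and $y$ increases by $\sqrt\nu s/n$. The quadratic form $N=\|x\|^2+\gamma s^2+2\sqrt\nu\,ys$ therefore satisfies
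\[
\Delta N=(\gamma-1)d_i^2+\frac{2\nu}ns(s+d_i)=\Big(\gamma-1-\frac\nu{2n}\Big)d_i^2+\frac{2\nu}n\Big(s+\frac{d_i}2\Big)^2\ge0 .
\]
Starting from $z_0=(\one,0)$, we get $N_k\ge N_0>0$ for every sequence of indices. So $z_k$ does not tend to $0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Choose an orthogonal $m\times m$ matrix $O$ with no zero entry: $1$ if $m=1$, a rotation by $45^\circ$ if $m=2$, and $\mathrm{Id}-\frac2m\one\one^\top$ otherwise. Let $M$ be block diagonal with $n/m$ blocks $\sqrt\nu\,O$, and let $g=0$. Then $0\in\cS$, $M^\star M=\nu\,\mathrm{Id}$, and
\[
d=-\beta s\one-(1+\omega)\nu x-M^\star y,\qquad e=Mx .
\]
In particular, $(x,y)\mapsto(d,e)$ is an invertible linear map.

Choose $\kappa>\bar\kappa$ with $\beta+c\nu>2-1/\kappa$, and put $W=V+\kappa f+\frac{\kappa c}2\|Mx\|^2$. Here $f$ is quadratic, $G=H=0$ and $a=b=0$. The computation in Lemma~\ref{lem:base} is thus an equality, for any value of $\kappa$, with $\Gamma=\beta s^2$. Also, $\cD\frac12\|Mx\|^2=\ps{u,e}+\frac\nu2\|d\|^2$. Therefore
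\[
\cD W=\frac\kappa2\Big(\beta+c\nu-2+\frac1\kappa\Big)\|d\|^2+(\kappa-\bar\kappa)\|e\|^2-\beta s^2 .
\]
The first two coefficients are positive and do not depend on $n$.

To remove the last term, let $t=\ps{M\one,y}$ and $Y=\frac12s^2+\frac1{2\nu}t^2$. We have
\[
\cD\tfrac12s^2=-\big(n\beta+(1+\omega)\nu\big)s^2-st+\tfrac12\|d\|^2,\qquad \cD t=\nu s .
\]
The vector $\Delta y$ is supported on the rows of one diagonal block, on which $M\one$ has squared norm $\nu m$. Hence $\bE_k(\Delta t)^2\le\nu m\,\bE_k\|\Delta y\|^2=\lambda\nu\|e\|^2$, and so
\[
\cD Y\le-n\beta s^2+\tfrac12\|d\|^2+\tfrac12\|e\|^2 .
\]
For large $n$, the quadratic form $N=W-Y/n$ thus satisfies $\cD N\ge\eta(\|d\|^2+\|e\|^2)\ge\eta'N$, with constants $\eta,\eta'>0$. Take $y_0=0$ and $x_0\ne0$ with $\ps{\one,x_0}=0$. Then $N_0>0$ and $\bE N_k\ge(1+\lambda\eta')^kN_0$. Since $N$ is at most a constant times $\|z\|^2$, the claim follows.
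\end{proof}

\section{Convergence rate}\label{sec:rate}

Under \eqref{eq:old}, a rate $O(1/\sqrt k)$ is proved in \cite{FB} for a randomly chosen iterate. Ergodic rates $O(1/k)$ are known for other CD methods when $g$ is separable \cite{AFC,CERS,GXZ}. We obtain this order on the whole range \eqref{eq:step}. The result concerns the average of the full proximal points, which may cost more to form than the iterates themselves.

\begin{theorem}\label{the:rate}
Let Assumption~\ref{hyp} hold, let $v_*$ be the optimal value of \eqref{eq:pb}, and put $\hat x_K=\frac1K\sum_{k=1}^K\bar x_k$. If $h$ is Lipschitz continuous, then
\[
\bE\big[f(\hat x_K)+g(\hat x_K)+h(M\hat x_K)\big]-v_*=O(1/K).
\]
If $h$ is the indicator of a closed convex set $\mathcal C$, then $\bE|f(\hat x_K)+g(\hat x_K)-v_*|$ and $\bE\,\mathrm{dist}(M\hat x_K,\mathcal C)$ are $O(1/K)$.
\end{theorem}

\begin{proof}
We use the rescaled and translated variables of Section~\ref{sec:proof}. The sequence $z_K-z_0-\lambda\sum_{k<K}(\bar z_{k+1}-z_k)$ is a martingale. It is bounded in $L^2$ by Lemma~\ref{lem:mom} and \eqref{eq:sum}. As $(z_K)$ is bounded in $L^2$, so is $\sum_{k<K}(\bar z_{k+1}-z_k)$.

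Let $\check x_K$ and $\hat b_K$ be the averages of $x$ and of $b=Mx-e$ over the iterations $k=0,\dots,K-1$. It follows that $\hat x_K-\check x_K$ and $M\hat x_K-\hat b_K$ are $O(1/K)$ in $L^2$. Since $\ps{b,\bar y}=H(\bar y)+H^\star(b)$, we have $\Gamma\ge F(x)+G(\bar x)+H^\star(b)$, and these three terms are nonnegative. By convexity and \eqref{eq:sum},
\[
\bE\big[F(\check x_K)+G(\hat x_K)+H^\star(\hat b_K)\big]\le\frac{W_0}{\lambda K}.
\]
Write $x+w$ as the mean of $n$ points that each differ from $x$ in one block. Convexity and Assumption~\ref{hyp}a) give $F(x+w)\le F(x)+\ps{\nabla F(x),w}+\frac n2\sum_i\beta_i\|w_i\|^2$. Adding the same inequality for $-w$ and using $F\ge0$, we get $F(x+w)\le2F(x)+n\sum_i\beta_i\|w_i\|^2$. The nonnegative variable $F(\hat x_K)+G(\hat x_K)+H^\star(\hat b_K)$ therefore has expectation $O(1/K)$.

Undo the translation and put $\hat r_K=Mx_*+\hat b_K$, which lies in $\dom h$. That variable equals
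\[
f(\hat x_K)+g(\hat x_K)+h(\hat r_K)-v_*+\ps{y_*,M\hat x_K-\hat r_K},
\]
and $\bE\|M\hat x_K-\hat r_K\|=O(1/K)$. Both statements follow.
\end{proof}

\section{Conclusion}

The algorithm of Fercoq and Bianchi converges under a step size condition whose weights do not grow with the row density, even when $f$, $g$ and $h$ are all non-separable. Of their two conjectures, the one on $\beta_i/2$ is false. The one on non-uniform sampling holds once the primal update is relaxed in inverse proportion to its probability.

Two questions remain open for non-separable $h$. The best dimension-free weight in Corollary~\ref{cor}(i) lies between $2$ and $5$, and we have not determined it. We also do not know whether padding is necessary when $h$ couples long rows with rows that have only one or two nonzero blocks.

\end{document}
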